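\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Core}{\mathsf{Core}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Query-driven Reasoning Cannot Beat Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of recognizing that a query follows from a very small part
of a large knowledge base, when any sound method is allowed and no proof need be
produced. Assume that approximating the shortest lattice vector within a
polynomial factor takes nearly exponential time in the worst case. We show that
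no polynomial-time algorithm can then distinguish satisfiable 3-CNFs with $N$
clauses from those in which $(\log\log N)^{O(1)}$ clauses are already
contradictory. Hence no proof system that tolerates irrelevant clauses is weakly
automatable. For treelike resolution we obtain the nearly tight bound
$N^{\log N/(\log\log N)^{O(1)}}$, which also governs query-driven learning from
randomly masked examples. Under Ring-LWE, trying all subsets is essentially the
best way to detect a contradiction among $\log N$ clauses.
\end{abstract}

\section{Introduction}

A large knowledge base is useful because any one query tends to depend on little
of it. Work on PAC-Semantics~\cite{valiant00} builds on this observation. It asks
a reasoner to accept the queries that have \emph{small} proofs from given or
learnable premises, and to reject those that are often false~\cite{juba13}.
Juba~\cite{juba19} showed that the premises can be learned explicitly during a
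backward search for the proof. For treelike resolution proofs of size $N$ his
algorithm takes time $N^{O(\log N)}$, as do the classical algorithms that it
extends~\cite{eh89,bp96}.

Short proofs are hard to find, both in treelike resolution~\cite{ar08,dr21} and
in general resolution~\cite{am20}. These results do not limit a reasoner,
however. They concern the task of telling easy unsatisfiable formulas from hard
unsatisfiable ones, and a reasoner may accept both. It might answer with a proof
in a stronger system, with a semidefinite program, or with no proof at all. A
proof system whose short proofs can be matched in this way in polynomial time is
\emph{weakly automatable}~\cite{ab04}. Cryptographic assumptions rule this out
for Frege systems~\cite{kp98,bpr00}, down to those of large constant
depth~\cite{bdgmp04,acg24}. For resolution, weak automatability is known to
imply polynomial-time algorithms for several kinds of
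games~\cite{am11,hp11,bpt14}. None of this excludes an efficient reasoner for
treelike resolution, let alone one that only has to notice when a handful of
clauses settle the query.

In this work we show that even this last task is intractable. We assume that
polynomial approximations to the shortest vector problem in dimension $n$ need
time $2^{n/\mathrm{polylog}\,n}$, in the worst case and for classical
algorithms. Then every sound polynomial-time reasoner overlooks some
contradiction among $(\log\log N)^{O(1)}$ of $N$ clauses. Moreover, the
quasipolynomial running time for treelike resolution is optimal up to factors of
$\log\log N$ in the exponent. Examples do not change this. If atoms are hidden
independently at any constant rate, then query-driven learning of treelike
proofs is possible in time $N^{O(\log N)}$ for every distribution, and merely
deciding the query takes nearly as long.

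Our formulas are versions of Tseitin's~\cite{tseitin68} in which flow is
conserved only approximately. Arteche, Carenini and Gray~\cite{acg24} were the
first, to our knowledge, to use lattices against proof search. They formalize a
cryptographic argument inside Frege systems, whereas our refutations are too
small even to read a lattice vector. The device of giving a variable to every
possible value of a block of coordinates appears in the reductions of Bangachev
et al.~\cite{bbtv24}. The closest precedent for the statement itself is a
cryptosystem of Applebaum, Barak and Wigderson~\cite{abw10}. Its assumptions,
that a planted nonexpanding set of logarithmic size is undetectable and that a
local generator is secure, would give a superpolynomial bound for contradictions
of logarithmic size almost directly. There the hidden local structure is
postulated. Here it is derived from a worst-case problem.

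\section{Problem formulation}

We first state the reasoning problem and our assumptions. We then define phase
networks, the intermediate objects from which we build hard formulas.
Logarithms are to base 2.

\subsection{Certifying queries}

Proving a query from a knowledge base amounts to refuting the knowledge base
together with the negated query. We identify a \emph{treelike resolution
refutation} of a CNF with a decision tree over its atoms in which the assignment
at every leaf falsifies a clause. Its \emph{size} is the number of leaves. The
following problem is the search problem of~\cite{juba19} without the requirement
to return a proof.

\begin{definition}[Certification]
A randomized algorithm \emph{certifies} a class $\mathcal P$ of unsatisfiable
CNFs if it accepts each member of $\mathcal P$, and rejects each satisfiable
CNF, with probability at least $2/3$.
\end{definition}

We consider two classes of 3-CNFs, writing $N$ for the number of clauses. The
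class $\Core(\kappa)$ consists of those with an unsatisfiable subset of at most
$\kappa(N)$ clauses. The class $\Tree$ consists of those with a treelike
refutation of size at most $N$. Exhaustive search certifies $\Core(\kappa)$ in
time $N^{O(\kappa)}$, and $\Tree$ can be certified in time
$N^{O(\log N)}$~\cite{bp96}. We \emph{pad} a formula by adding unit clauses on
fresh atoms.

\subsection{Hardness assumptions}

Certification is easy if $\mathrm P=\mathrm{NP}$, so some assumption is needed.
Write $|x|$ for the Euclidean norm and $\lambda_1(\Lambda)$ for the length of a
shortest nonzero vector of a lattice $\Lambda$. In the problem GapSVP we are
given a rational basis of a full-rank lattice $\Lambda\subset\R^n$, and must
distinguish $\lambda_1(\Lambda)\le1$ from $\lambda_1(\Lambda)>n^3$. Running
times for this problem omit a factor polynomial in the input length.

\begin{hypothesis}\label{h-svp}
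For some constant $C\ge1$, no randomized algorithm solves GapSVP in time
$2^{n/\log^Cn}$.
\end{hypothesis}

One of our theorems uses instead the Ring-LWE problem~\cite{lpr13}. Here $n$ is
a power of two, $q=n^{O(1)}$ is a prime with $q\equiv1\pmod{2n}$, and arithmetic
is in $\Z_q[X]/(X^n+1)$. One must distinguish $\ell=\lceil\log q\rceil+1$
uniformly random pairs $(a_i,b_i)$ from pairs with $b_i=a_is+e_i$. The $a_i$ and
$s$ are uniform, and the errors come from a distribution under which, with
probability $1-o(1)$, all coefficients of all $e_i$ have magnitude at most
$q/n^2$.

\begin{hypothesis}\label{h-ring}
For some such moduli and error distributions and some constant $C\ge 1$, no
algorithm running in time $2^{n/\log^Cn}$ has distinguishing advantage $1/4$
for all large $n$.
\end{hypothesis}

We know of no algorithm that approaches either bound.

\subsection{A model of approximate flow constraints}

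Write $\|\theta\|$ for the distance from $\theta$ to the nearest integer.

\begin{definition}[Phase network]
A \emph{phase network} is a loopless directed multigraph with $K\ge2$ vertices,
each incident to at most four edges, and an explicit list of \emph{states} for
each vertex. A state $\tau$ of $v$ gives a label $\tau_e$ to each edge $e$ at
$v$ and has a rational \emph{charge} $\chi(\tau)$. The network is
\begin{itemize}
\item \emph{twisted} if one can choose a state $\tau^v$ for each $v$ so that the
two ends of each edge give it the same label and
$\|\sum_v\chi(\tau^v)\|\ge1/4$;
\item \emph{flat} if there are real functions $f_e$ on the labels such that
every state $\tau$ of every vertex $v$ satisfies
\begin{equation}\label{flat}
\Big\|\sum_{e\text{ leaving }v}f_e(\tau_e)-\sum_{e\text{ entering }v}f_e(\tau_e)
-\chi(\tau)\Big\|\le\frac1{100K}.
\end{equation}
\end{itemize}
It has \emph{width} at most $\omega\ge1$ if the vertices can be ordered so that
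at most $\omega$ edges join any initial segment to its complement.
\end{definition}

\begin{example}
Suppose the graph is connected, each vertex has one state, and the labels agree.
If the charges sum to an integer then some flow has these charges as its net
outflows modulo 1, and the network is flat. If they sum to $1/2$ it is twisted.
This is Tseitin's contradiction. A general network overlays many such instances,
one for each consistent choice of states.
\end{example}

Labels may be long, but the flow on a label matters only to $O(\log K)$ bits. So
the size of the contradiction in a twisted network does not depend on the number
of states.

\begin{lemma}\label{encode}
From a phase network with $K$ vertices, width at most $\omega$ and $S$ states in
all, we can construct in polynomial time a 3-CNF with $O(S\log K)$ clauses that
has the following properties. If the network is flat, the formula is
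satisfiable. If it is twisted, some $O(K\log K)$ of the clauses have a treelike
refutation of depth $O(\omega\log^2K)$.
\end{lemma}

\begin{proof}
Let $Q$ be the power of two with $100K\le Q<200K$, and let $\hat\chi(\tau)$ be
an integer nearest to $Q\chi(\tau)$. For each edge $e$ and each label $a$ that
occurs on it, use $\log Q$ atoms to represent a number $Y_{e,a}\in\Z_Q$. For
each state $\tau$ of each vertex $v$, impose the constraint
\[
E(\tau):=\sum_{e\text{ leaving }v}Y_{e,\tau_e}
-\sum_{e\text{ entering }v}Y_{e,\tau_e}-\hat\chi(\tau)\in\{-4,\dots,4\}\pmod Q.
\]
A circuit of size $O(\log Q)$ checks this. We encode the circuit in 3-CNF in the
usual way, with a private atom for each gate, and assert its output.

If the network is flat, let $Y_{e,a}$ be an integer nearest to $Qf_e(a)$. Then
$E(\tau)$ is congruent to an integer of magnitude at most
$5\cdot\frac12+Q/(100K)<4.5$, so all constraints hold.

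Suppose the states $\tau^v$ show that the network is twisted. We use only their
$K$ constraints. Number the vertices in an order of width at most $\omega$, and
put $\Delta_i=\sum_{v\le i}E(\tau^v)$. Edges inside $\{1,\dots,i\}$ cancel, so
$\Delta_i$ depends on at most $\omega\log Q$ atoms. Call $i$ \emph{good} if
$\Delta_i\in\{-4i,\dots,4i\}\pmod Q$. Under every assignment $0$ is good. Under
no assignment is $K$ good, because $\Delta_K=-\sum_v\hat\chi(\tau^v)$ is at
distance at least $Q/4-K/2>4K$ from the multiples of $Q$.

The decision tree uses binary search, evaluating at most $\lceil\log K\rceil$ of
the $\Delta_i$, to find an $i$ such that $i-1$ is good and $i$ is not. The
constraint on $E(\tau^i)=\Delta_i-\Delta_{i-1}$ is then violated. Reading the
$O(\log K)$ atoms of its encoding exposes a falsified clause.
\end{proof}

\section{Hardness of certifying queries with small proofs}

\begin{theorem}\label{main}
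Under Hypothesis~\ref{h-svp} there is a constant $c$ such that
\begin{enumerate}
\item no polynomial-time algorithm certifies $\Core((\log\log N)^c)$, and
\item no algorithm running in time $N^{\log N/(\log\log N)^c}$ certifies $\Tree$.
\end{enumerate}
Unconditionally, if $\Tree$ can be certified in polynomial time then GapSVP can
be solved in time $2^{O(n^{2/3}\log^2n)}$.
\end{theorem}

A short lattice vector will give a twisted network. If there is no short vector,
the dual lattice is dense, and this will make the network flat. The states will
list the possible values of a block of coefficients, so we first need a basis in
which short vectors have coefficients with few bits. We use two known facts.

\begin{itemize}
\item (Schnorr~\cite{schnorr87}.) For $2\le\beta\le n$, in a lattice of rank at
most $n$ one can find a nonzero vector of length at most $\gamma\lambda_1$,
where $\gamma=\beta^{O(n/\beta)}$, in time $\beta^{O(\beta)}$ times a
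polynomial in the input length.
\item (Banaszczyk~\cite{ban93}.) For a full-rank lattice $\Lambda\subset\R^n$,
every point of $\R^n$ is within distance $n/\lambda_1(\Lambda)$ of the dual
lattice $\Lambda^*=\{w:\ip wx\in\Z\text{ for all }x\in\Lambda\}$.
\end{itemize}

The next lemma combines standard arguments of Schnorr~\cite{schnorr87} and
Seysen~\cite{seysen93}.

\begin{lemma}\label{basis}
Given $\Lambda$ and $2\le\beta\le n$, in time $\beta^{O(\beta)}$ times a
polynomial we can find either a nonzero vector of length at most $1$, or part
$b_1,\dots,b_m$ of a basis of $\Lambda$ and an integer
$R=2^{O((n/\beta)\log^2n)}$ with the following properties. Each $|b_l|\le R$,
and each $x\in\Lambda$ with $|x|\le1$ equals $\sum_{l\le m}u_lb_l$ for integers
$|u_l|\le R$.
\end{lemma}

\begin{proof}
Choose a basis $d_1,\dots,d_n$ in order. Let $\pi_i$ be the projection
orthogonal to $d_1,\dots,d_{i-1}$. Run Schnorr's algorithm on $\pi_i\Lambda$,
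make the result primitive, and lift it to a size-reduced $d_i\in\Lambda$. The
Gram--Schmidt lengths $g_i=|\pi_id_i|$ satisfy
$g_i\le\gamma\lambda_1(\pi_i\Lambda)$. In particular they are at most $\gamma$
times the length of the longest input vector, so bit lengths stay polynomial.
If $g_1\le1$ we are done. Assume $g_1>1$.

We first bound each $g_j$ from below. Put $a=\log(\gamma\sqrt n)$, and let $A_r$
be the mean of $\log g_i$ over $j-r<i\le j$. Minkowski's theorem, applied to the
projections of $d_{j-r+1},\dots,d_j$, gives $\log g_{j-r+1}\le a+A_r$. Since
$rA_r=\log g_{j-r+1}+(r-1)A_{r-1}$, we get $A_r\le A_{r-1}+a/(r-1)$ for
$r\ge2$. Hence $0<\log g_1\le a+A_j\le\log g_j+a(2+\ln n)$, and so
$1/g_j\le(\gamma\sqrt n)^{2+\ln n}$.

Let $m\ge0$ be the largest index with $g_1,\dots,g_m\le\gamma$. If $m<n$ then
$\lambda_1(\pi_{m+1}\Lambda)>1$. In either case every lattice vector of length
at most $1$ is an integer combination of $d_1,\dots,d_m$. Write the matrix of
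these vectors as $GU$, where $G$ has the Gram--Schmidt vectors as columns and
$U$ is upper unitriangular.

There is an integer unitriangular $T$ such that $V=UT$ and $V^{-1}$ both have
entries of magnitude at most $\sigma=n^{\lceil\log n\rceil}$. To find it, split
$U$ into halves and recursively reduce the two diagonal blocks to $V_1$ and
$V_2$. Adding integer combinations of the first half of the columns to the
second half then gives
\[
V=\begin{pmatrix}V_1&V_1E\\0&V_2\end{pmatrix},\qquad
V^{-1}=\begin{pmatrix}V_1^{-1}&-EV_2^{-1}\\0&V_2^{-1}\end{pmatrix},
\]
where the entries of $E$ have magnitude at most $1/2$. Each level of the
recursion multiplies the bound by at most $n$.

Let $b_1,\dots,b_m$ be the columns of $GV$. They have length at most
$n\gamma\sigma$. If $|GVu|\le1$ then $|(Vu)_j|\le1/g_j$ for all $j$, so
$|u_l|\le n\sigma(\gamma\sqrt n)^{2+\ln n}$. Both bounds are
$2^{O((n/\beta)\log^2n)}$.
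\end{proof}

\begin{lemma}\label{reduce}
Let $2\le\beta\le n$ and $2\le k\le n/20$. In deterministic time
$\beta^{O(\beta)}+2^{O(n^2\log^2n/(\beta k))}$ we can map an instance $\Lambda$
of GapSVP to a 3-CNF with $2^{O(n^2\log^2n/(\beta k))}$ clauses such that
\begin{itemize}
\item if $\lambda_1(\Lambda)>n^3$, the formula is satisfiable, and
\item if $\lambda_1(\Lambda)\le1$, some $O(k^2\log k)$ of its clauses have a
treelike refutation of depth $O(k\log^2k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{basis}. If it finds a short vector, output two contradictory
unit clauses. Otherwise let $B$ be the matrix with columns $b_1,\dots,b_m$.
Obtain $\tilde B$ by rounding its entries to the nearest multiples of
$h=1/(n^2R)$. Then $|(\tilde B-B)u|\le1$ whenever all $|u_l|\le R$, and the same
holds for submatrices. Split the columns into blocks $I_1,\dots,I_k$ and the
rows into blocks $J_1,\dots,J_k$, each of size at most $\lceil n/k\rceil$ and
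possibly empty. Let $B_{ji}$ denote the submatrix with rows $J_j$ and columns
$I_i$.

For each $\nu\le m$ we build a network on the $k\times k$ grid, with horizontal
edges $(i,j)\to(i,j+1)$ and vertical edges $(i,j)\to(i+1,j)$. A state of $(i,j)$
is a pair $(z,y)$, where $z\in\Z^{I_i}$ has entries of magnitude at most $R$ and
$y\in(h\Z)^{J_j}$ has entries of magnitude at most $2nR^2$. Writing
$y'=y+\tilde B_{ji}z$, we require $y=0$ if $i=1$ and $|y'|\le2$ if $i=k$. The
state labels its horizontal edges by $z$, its entering vertical edge by $y$, and
its leaving vertical edge by $y'$. Its charge is $z_\nu/2$ if $j=1$ and
$\nu\in I_i$, and $0$ otherwise.

The network has $K=k^2$ vertices, width at most $k+1$, and $(nR)^{O(n/k)}$
states. Our formula is the conjunction, on disjoint atoms, of the $m$ formulas
given by Lemma~\ref{encode}. It has the stated size. It remains to show that
some network is twisted when $\lambda_1\le1$ and that all are flat when
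$\lambda_1>n^3$.

Suppose $\lambda_1\le1$, and let $x=Bu$ be a shortest nonzero vector. Some
$u_\nu$ is odd, since otherwise $x/2\in\Lambda$. Let $u^i$ be the restriction of
$u$ to $I_i$. In network $\nu$, give $(i,j)$ the state with $z=u^i$ and
$y=\sum_{i'<i}\tilde B_{ji'}u^{i'}$. The entries of $y$ have magnitude at most
$n(R+1)R\le2nR^2$. For $i=k$ the vector $y'$ is a block of $\tilde Bu$, so
$|y'|\le|x|+1\le2$. Thus these are states. Their labels agree, and their total
charge is $u_\nu/2$. The network is twisted.

Suppose $\lambda_1>n^3$, and fix $\nu$. Take any point whose inner product with
$b_\nu$ is $1/2$ and with every other $b_l$ is $0$, and subtract a nearest point
of $\Lambda^*$. By Banaszczyk's theorem the result $w$ has $|w|<n^{-2}$, and its
inner products with the $b_l$ are unchanged modulo $1$. Let $w^j$ be its
restriction to $J_j$. On the vertical edges of column $j$ put
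$f(y)=\ip{w^j}{y}$. On the horizontal edge leaving $(i,j)$ put
\[
f(z)=\sum_{j'>j}\ip{w^{j'}}{B_{j'i}z}.
\]

Consider a state $(z,y)$ of $(i,j)$ with charge $\chi$. Its net horizontal
outflow is congruent modulo $1$ to $\chi-\ip{w^j}{B_{ji}z}$. For $j>1$ this is
immediate. For $j=1$ it holds because
$\sum_{j'}\ip{w^{j'}}{B_{j'i}z}=\sum_{l\in I_i}z_l\ip w{b_l}\equiv\chi$. Its net
vertical outflow is $\ip{w^j}{\tilde B_{ji}z}$, less $\ip{w^j}{y'}$ if $i=k$.
The left side of~\eqref{flat} is therefore at most
\[
|w|\,|(\tilde B_{ji}-B_{ji})z|+2|w|\le\frac3{n^2}\le\frac1{100k^2},
\]
and the network is flat.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $L=\log n$ and $c=4C+13$, and let $n$ be large. For both numbered claims we
apply Lemma~\ref{reduce} with $\beta=\lfloor n/L^{C+2}\rfloor$. Then
$\beta^{O(\beta)}=2^{O(n/L^{C+1})}$, and the formula has $2^{O(nL^{C+4}/k)}$
clauses.

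For the first claim take $k=\lceil L^{2C+6}\rceil$, and pad to $N$ clauses where
$\log N=\lceil n/L^{C+1}\rceil$. Since $\log\log N=\Theta(L)$, the contradiction
has $O(k^2\log k)\le(\log\log N)^c$ clauses. A polynomial-time certifier would
solve GapSVP in time $2^{O(n/L^{C+1})}$, contrary to Hypothesis~\ref{h-svp}.

For the second take $k=\lceil\sqrt n\rceil$ and
$\log N=\lceil\sqrt nL^{C+5}\rceil$. The refutation has depth
$O(\sqrt nL^2)\le\log N$, hence size at most $N$. The certifier would run in
time $2^{O(nL^{2C+10-c})}=2^{o(n/L^C)}$, again contrary to the hypothesis.

For the last statement take $\beta=k=\lceil n^{2/3}\rceil$. The time for the
reduction, the size of the formula and the size of the refutation are then all
$2^{O(n^{2/3}\log^2n)}$.
\end{proof}

\subsubsection*{Example: weak automatability}

A refutation system is weakly automatable if some polynomial-time algorithm,
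given a CNF and a bound $S$ in unary, accepts when there is a refutation of size
at most $S$ and rejects when the CNF is satisfiable. Say that the system
\emph{tolerates irrelevant clauses} if every 3-CNF with $N$ clauses, $\kappa$ of
which are contradictory, has a refutation of size $2^{\kappa^{O(1)}}N^{O(1)}$.
This asks only that it can work through a truth table for the clauses that
matter. Tableaux, treelike, regular and general resolution, Nullstellensatz,
polynomial calculus, Sherali--Adams, sum-of-squares and cutting planes all
qualify.

\begin{corollary}
Under Hypothesis~\ref{h-svp}, no refutation system that tolerates irrelevant
clauses is weakly automatable.
\end{corollary}

\begin{proof}
In such a system the members of $\Core((\log\log N)^c)$ have refutations of size
$N^{O(1)}$. Apply the first part of Theorem~\ref{main}.
\end{proof}

\subsection{Optimality of exhaustive search}

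The grid has $k^2$ vertices because $B$ is an arbitrary matrix. A matrix with a
fast transform needs only about $k$, and this gives a nearly tight bound for
$\Core$ as well.

\begin{theorem}\label{ring}
Under Hypothesis~\ref{h-ring} there is a constant $c$ such that no algorithm
running in time $N^{\log N/(\log\log N)^c}$ certifies $\Core(\log N)$.
\end{theorem}

\begin{proof}
Let $k=\Theta(\sqrt n)$ be a power of two, and view a ring element as $k$ blocks
of $n/k$ coefficients. A polynomial $p_0+X^tp_1$ modulo $X^{2t}-\zeta^2$ is
determined by its residues $p_0\pm\zeta p_1$ modulo $X^t\mp\zeta$. Since
$q\equiv1\pmod{2n}$, we can apply this splitting for $\log k$ rounds, starting
from $X^n+1$. The result is a ring isomorphism $W$ onto a product of $k$ rings
$\Z_q[X]/(X^{n/k}-\zeta_j)$. So multiplication by $a_i$ has matrix
$W^{-1}A_iW$, with $A_i$ block diagonal. Each round acts invertibly on disjoint
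pairs of blocks, so $(W^{-1})^\top$ is also a product of $\log k$ such rounds.

It follows that the linear map
\[
\Phi(u_1,\dots,u_\ell)=\sum_iA_i^\top(W^{-1})^\top u_i
\]
is computed by a circuit with $K=O(\ell k\log k)=O(k\log^2n)$ nodes. Each wire
carries one block and is used once, and each gate is a linear map with at most
two input and two output wires. We make this circuit a phase network. The states
of a gate are all values of its inputs, with the resulting outputs. The only
state of an output node is the zero block. These have charge $0$. The states of
the input node for block $j$ of $u_i$ are the vectors $z\in\{0,\pm1\}^{n/k}$,
with charge $\ip z{b_i^j}/q$, where $b_i^j$ is block $j$ of $b_i$. There are
$2^{O(\sqrt n\log n)}$ states in all.

Suppose the pairs $(a_i,b_i)$ are uniform. As $2^{n\ell}>q^n$, two 0--1 vectors
have the same image under $\Phi$. Their difference $u\ne0$ has $\Phi(u)=0$ and
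can be chosen as a function of the $a_i$ alone. Evaluating the circuit on $u$
gives consistent states. Their total charge is $\sum_i\ip{u_i}{b_i}/q$, and the
numerator is uniform in $\Z_q$. So the network is twisted with probability at
least $1/2-o(1)$.

Suppose $b_i=a_is+e_i$ with small errors. Assign a vector $p_e$ to each wire,
working backward. The output wires get the blocks of $Ws$, and the input wires
of a gate get the image of its output vectors under the transposed gate. The
input wires for $u_i$ then get the blocks of $W^{-1}A_iWs=a_is$. Put
$f_e(y)=\ip{p_e}{y}/q$. The left side of~\eqref{flat} vanishes at gates and at
output nodes. At an input node it is $\|\ip z{e_i^j}/q\|\le1/(kn)$, which is
below $1/(100K)$ for large $n$. So the network is flat.

Apply Lemma~\ref{encode} and pad to $N$ clauses, where
$\log N=\lceil\sqrt n\log^4n\rceil$. In the twisted case the contradiction has
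$O(\sqrt n\log^3n)\le\log N$ clauses. For $c=C+9$ the certifier runs in time
$2^{O(n/\log^{C+1}n)}$. Repeating it a constant number of times gives advantage
more than $1/4$, contrary to Hypothesis~\ref{h-ring}.
\end{proof}

\subsection{Learning treelike proofs from masked examples}

We now let the reasoner see data. Fix a constant $0<\mu<1$. An example is an
assignment drawn from an unknown distribution $D$, with each atom hidden
independently with probability $\mu$. A formula is \emph{$(1-\epsilon)$-valid}
if it holds with probability at least $1-\epsilon$ under $D$.

\begin{definition}[PAC certification]
The input consists of $N$, $\epsilon$, a DNF query $\varphi$ with at most $N$
terms, and access to examples over at most $N$ atoms. With probability $2/3$,
the algorithm must accept if $\neg\varphi\wedge H$ has a treelike refutation of
size at most $N$ for some $1$-valid CNF $H$, and must reject if $\varphi$ is not
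$(1-\epsilon)$-valid.
\end{definition}

The algorithm of~\cite{juba19} needs false premises to be seen false with
noticeable probability, which under these masks fails for wide clauses. The
algorithms of~\cite{juba15} handle stronger proofs but restrict $D$. The upper
bound below has neither restriction.

\begin{theorem}\label{pac}
For every constant $0<\mu<1$, PAC certification is possible in time
$(N^{\log N}/\epsilon)^{O(1)}$. With probability $2/3$, any acceptance comes
with an explicit $(1-\epsilon)$-valid CNF $H'$ and a treelike refutation of
$\neg\varphi\wedge H'$. Under Hypothesis~\ref{h-svp}, PAC certification is
impossible in time $N^{\log N/(\log\log N)^c}$ for some constant $c$, even for
$\epsilon=1/2$.
\end{theorem}

The proof uses three known results.
\begin{itemize}
\item (Moitra and Saks~\cite{ms13}.) For fixed $\mu<1$, the probability of a
given string under an unknown distribution on $\{0,1\}^N$ can be estimated from
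masked examples within $\xi$, with confidence $1-\delta$, in time
$(N/\xi)^{O(1)}\log(1/\delta)$.
\item (Nisan and Szegedy~\cite{ns94}.) A real polynomial within $1/3$ of the OR
of $t$ bits at every input has degree $\Omega(\sqrt t)$.
\item (Micciancio and Regev~\cite[Lemmas 3.2 and 4.1]{mr07}.) If
$s\ge\sqrt n/\lambda_1(\Lambda)$ and $w\in\R^n$ has density proportional to
$e^{-\pi|w|^2/s^2}$, then $w\bmod\Lambda^*$ is within statistical distance
$2^{-n}$ of uniform.
\end{itemize}
For the lower bound, each example will contain a reason for the query to be
true, together with an encrypted pointer to it. We hide the reason with the
secret sharing of Bogdanov et al.~\cite{bivw16}. The encryption is a Gaussian
form of the protocol of Goldreich and Goldwasser~\cite{gg00}, tabulated so that
decryption reads few atoms. Vardi~\cite{vardi26} proves related hardness of
learning juntas and decision trees from LWE.

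\begin{proof}
\emph{Upper bound.} Put $r_0=\lfloor\log N\rfloor$ and $T=(N+1)^{2r_0}$. To test
a partial assignment $\alpha$, estimate its probability within $\epsilon/(2T)$,
with confidence $1-1/(3T)$, by applying Moitra--Saks to the atoms that it sets.
It \emph{passes} if the estimate is at most $\epsilon/(2T)$. With probability
$2/3$ the first $T$ tests are all accurate, and we assume this. Then assignments
of probability $0$ pass, and those that pass have probability at most
$\epsilon/T$.

We put this test into the recursion of~\cite{eh89,juba19}. The call
$\mathrm{Find}(\alpha,r)$ returns a leaf if $\alpha$ falsifies a clause of
$\neg\varphi$ or passes. Otherwise, if $r>0$, it tries
$\mathrm{Find}(\alpha\wedge p,r-1)$ for each literal $p$ on an unset atom. At
the first success it calls $\mathrm{Find}(\alpha\wedge\neg p,r)$, and joins the
two trees if that also succeeds. In all other cases it fails. With $j$ atoms
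unset, the number of calls satisfies
$T(j,r)\le1+2jT(j-1,r-1)+T(j-1,r)$, and so is at most $(j+1)^{2r}$. We run
$\mathrm{Find}(\emptyset,r_0)$, which makes at most $T$ calls.

If a tree is returned, let $H'$ consist of the negations of its passing leaves.
The tree refutes $\neg\varphi\wedge H'$. By a union bound $H'$ is
$(1-\epsilon)$-valid, and hence so is $\varphi$.

For completeness, recall that a leaf has \emph{rank} $0$, and an inner node has
the larger of its children's ranks, plus one if they are equal. A tree of size
at most $N$ has rank at most $r_0$, and restriction does not increase rank. We
claim that $\mathrm{Find}(\alpha,r)$ succeeds whenever
$(\neg\varphi\wedge H)|_\alpha$ has a refutation of rank at most $r$. Use
induction on the number of unset atoms. If the refutation is a leaf, then
$\alpha$ falsifies a clause of $\neg\varphi$ or has probability $0$. Otherwise a
child of the root has rank at most $r-1$, so some literal succeeds. Whichever
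literal succeeds first, the restricted refutation shows that the second call
succeeds too.

\emph{Lower bound.} Given an instance $\Lambda$ of GapSVP, take $\beta$, $k$,
$N$ and $c$ as in the second part of Theorem~\ref{main}. Apply
Lemma~\ref{basis}, answering directly if it finds a short vector. Form the
blocks $I_1,\dots,I_k$ as before.

To encrypt a bit $\sigma$ with index $\nu\le m$, draw a Gaussian $w$ with
$s=1/n$. Replace it by $0$ if $|w|>1/\sqrt n$, which has probability at most
$2^{-n}$. Let $\theta_l$ be $\ip w{b_l}$, plus $\sigma/2$ if $l=\nu$, reduced
modulo $1$ and rounded down to a multiple of $1/(20nR)$. The ciphertext has an
entry for each $i\le k$ and each $z\in\Z^{I_i}$ with all $|z_l|\le R$. This
entry is $\sum_{l\in I_i}z_l\theta_l\bmod1$, rounded down to a multiple of
$1/(20k)$ and written in $O(\log k)$ atoms.

If $\lambda_1>n^3$, then by Micciancio--Regev the ciphertext is within
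$O(2^{-n})$ of a distribution that does not depend on $\sigma$. If
$\lambda_1\le1$, take a shortest vector $x=\sum_lu_lb_l$ and an index $\nu$ with
$u_\nu$ odd. For this index, the $k$ entries at $u^1,\dots,u^k$ sum modulo $1$
to within $1/10$ of $\ip wx+\sigma/2$. Since $|\ip wx|\le1/\sqrt n$, these
entries always determine $\sigma$ when $n\ge100$.

Next choose a power of two $t=O(n^2)$ such that no polynomial of degree $n$ is
within $1/3$ of the OR of $t$ bits. By linear programming duality there is a
function $\psi$ on $\{0,1\}^t$, orthogonal to all polynomials of degree at most
$n$, with $\sum|\psi|=1$ and $\psi(0)>1/3$. We may take $\psi$ symmetric and so
compute it in polynomial time. Let $P_0=2\max(\psi,0)$ and
$P_1=2\max(-\psi,0)$. These distributions agree on every $n$ coordinates, while
$P_0(0)>2/3$ and $P_1(0)=0$.

Take $g=O(\log t)$ with $(1-\mu)^g\le1/t$. The query has $t$ groups of $g$ atoms
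and says that some group has odd parity. It is a DNF with
$t2^{g-1}=n^{O(1)}$ terms. To draw from $D$, draw $y$ from $P_1$ and fill group
$j$ uniformly subject to having parity $y_j$. Let $J$ be the first index with
$y_J=1$. Append independent encryptions of each of the $\log t$ bits of $J-1$
with each index $\nu$. There are $2^{O(\sqrt n\log^{C+4}n)}\le N$ atoms in all.

If $\lambda_1\le1$, a fixed set of $O(k\log k\log t)$ atoms determines $J$.
Consider the tree that reads these atoms and then the group they indicate. A
leaf with odd parity falsifies a clause of $\neg\varphi$. A leaf with even
parity has probability $0$, and we put its negation in $H$. The depth is
$O(\sqrt n\log^2n)\le\log N$, so the algorithm must accept.

If $\lambda_1>n^3$, define $D_0$ by drawing $y$ from $P_0$ and encrypting zeros
in place of the bits of $J-1$. Under $D_0$ the query fails with probability more
than $2/3$, so the algorithm must reject. We compare examples from $D$ and
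$D_0$. Replacing the encrypted bits by zeros changes an example by
$n^{O(1)}2^{-n}$ in statistical distance. The visible atoms of a partly hidden
group are uniform and independent of $y$. So changing $P_1$ to $P_0$ has no
further effect unless more than $n$ groups are wholly visible. That has
probability at most $\binom t{n+1}t^{-(n+1)}\le2^{-n}$. The algorithm reads
$2^{o(n)}$ examples, so it rejects under $D$ with probability at least
$2/3-o(1)$.

Using polynomially many bits of precision, we can generate an example from $D$
to within distance $2^{-n}$ in time polynomial in $N$ and the input length. The
algorithm would therefore solve GapSVP in time $2^{o(n/\log^Cn)}$, contrary to
Hypothesis~\ref{h-svp}.
\end{proof}

The premises in the hard instances have width $o(\log N)$, so a false premise of
that width is seen to be false with probability $N^{-o(1)}$. The lower bound
thus holds even when concealment, in the sense of~\cite{juba19}, is mild for the
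premises in question.

\section{Directions for future work}

Our contradictions have $(\log\log N)^{O(1)}$ clauses. It remains open whether a
standard assumption makes $\Core(\kappa)$ hard for every unbounded $\kappa$. Our
reduction does not reach this, since it spends at least $\log n$ bits on each
coordinate. It would also be good to prove Theorem~\ref{ring} from
Hypothesis~\ref{h-svp}, which would require avoiding the quadratic size of the
grid.

A second direction concerns general resolution. Our lower bound applies to it,
but the known algorithms take time exponential in roughly the square root of the
number of atoms. Refutations of polylogarithmic width can be found in
quasipolynomial time, so a stronger lower bound would have to make essential use
of wide clauses. We also do not know whether the upper bound of
Theorem~\ref{pac} extends to general resolution.

\end{document}
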